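# Dimension-Free Nonsmooth Optimization with 1-bit States

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-precision momentum finds a $(\delta,\epsilon)$-Goldstein stationary point of a $G$-Lipschitz loss that is bounded below in $O(\delta^{-1}\epsilon^{-3})$ iterations, whatever the number $d$ of parameters. We determine the order of optimizer memory that such a dimension-free guarantee requires. First, if the stochastic gradient entries are bounded by $G/\sqrt d$, momentum stochastically rounded to **one bit** per parameter needs $O(\delta^{-1}\epsilon^{-5})$ iterations, using random step lengths and a random initialization. Each further bit halves this bound until the full-precision rate is reached. Second, under only a second moment bound, and with reusable randomness not counted as memory, any constant number $b>0$ of bits per parameter suffices for $\tilde O(\delta^{-1}\epsilon^{-4})$ iterations. Both bounds hold for $d\gtrsim G^2/\epsilon^2$. Third, consider optimizers that do not read the weights and whose updates have length bounded independently of $d$. For $\epsilon\le G/200$, no such optimizer with $o(d)$ bits of state has a dimension-free guarantee, even with exact gradients. In this model, a constant number of bits per parameter is therefore necessary and sufficient.

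## 1 Introduction

Stateful optimizers can use more memory than the model they train. The usual remedies fall into two groups. Factorization methods [2, 21] keep a few statistics for each row and column, so their memory is sublinear in the number of parameters. Low-precision optimizers [8, 14] keep a state for every parameter and store it in a few bits.

Li, Chen and Zhu [14] found that 4-bit states perform comparably to 32-bit states on a range of tasks, while sublinear-memory optimizers lose accuracy on some of them. They suggested that a low-bit optimizer converges whenever its full-precision version does. They proved a bound for smooth convex objectives, with an error term proportional to the quantization variance. This leaves a basic question: *how many bits per parameter does an optimizer need if its iteration count is not to grow with the model?*

Smooth problems hide this question, because stateless SGD is already dimension-free on them. Neural network losses are generally neither smooth nor convex. For such losses the standard target is Goldstein stationarity [25], and the known dimension-free methods keep a high-precision vector alongside the weights [1, 7, 25, 26].

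In this work, we answer the question for this class. We first show that SGD with momentum (SGDM) remains dimension-free when its momentum is stochastically rounded to $\{-1,+1\}$ at every step. We assume uniformly bounded gradient entries and randomize the initial point and the step lengths. The rounding error is then much larger than the momentum itself, and treating it as gradient noise gives no useful bound. Our proof instead charges the error to the entropy of the weights.

We next go below one bit and allow arbitrary outliers in the gradient. The optimizer keeps a quantized momentum in a random subspace, which it regenerates from free randomness. Finally, we prove that a vanishing number of bits per parameter is insufficient. This lower bound allows any encoding and any update rule, provided that the rule does not read the weights and its updates have dimension-free length.

Table 1 summarizes the results. They place the boundary of dimension-free training exactly between constant-bit and sublinear states.

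**Table 1.** Iterations for $(\delta,\epsilon)$-stationarity. Here $\Gamma=1+\Delta/(G\delta)$, and $\Delta$ bounds the initial suboptimality. Theorems 1 and 2 take $d\gtrsim G^2/\epsilon^2$.

| Bits per parameter | Iterations | Conditions | Source |
|---|---|---|---|
| full precision | $O(\Gamma (G/\epsilon)^3)$ | bounded second moment | [7] |
| integer $b\ge1$ | $O(\Gamma[(G/\epsilon)^3+2^{-b}(G/\epsilon)^5])$ | entries at most $G/\sqrt d$ | Theorem 1 |
| any fixed $b>0$ | $O(\Gamma(G/\epsilon)^4[1+b^{-1}\log(2G/\epsilon)])$ | bounded second moment, free randomness | Theorem 2 |
| $o(1)$ | unbounded as $d\to\infty$ | weights not read, bounded updates, $\epsilon\le G/200$, $\Delta\ge2G\delta$ | Theorem 3 |

## 2 Preliminaries

### 2.1 A Framework for Optimizers with Finite States

We minimize a Lipschitz function $f:\mathbb R^d\to\mathbb R$ from a point $x_{\rm init}$. A query at $x$ returns $g(x,\zeta)$ with a fresh independent sample $\zeta$. We write $\|\cdot\|$ for the Euclidean or operator norm and use the following assumptions.

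1. *(Initial gap)* $f(x_{\rm init})-\inf f\le\Delta$.
2. *(Stochastic gradient)* $\mathbb E g(x,\zeta)=\nabla f(x)$ for almost every $x$, and $\mathbb E\|g(x,\zeta)\|^2\le G^2$ for every $x$.
3. *(No outliers; used only where stated)* $\|g(x,\zeta)\|_\infty\le G/\sqrt d$ always.

Assumption 2 implies that $f$ is $G$-Lipschitz.

**Stationarity.** The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. It is compact and contains every gradient in that ball. It lies in the closed convex hull of the gradients in any larger concentric ball. A point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

**Optimizers.** An *$m$-bit optimizer* has a state $s_t\in\{0,1\}^m$ and iterates
$$
g_t=g(x_t,\zeta_t),\qquad (u_t,s_{t+1})=\mathcal A_t(s_t,g_t,\mathcal R),\qquad x_{t+1}=x_t+u_t .
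$$
The maps $\mathcal A_t$ are arbitrary measurable maps. The randomness $\mathcal R$ is independent of the problem and can be reread at no cost. As in [14], temporary computation has full precision and only the persistent state is counted.

The weights are real numbers, and $\mathcal A_t$ does not read them. Some restriction of this kind is needed, since otherwise any state could be hidden in their low-order digits. Finite-precision versions of SGDM, Adam, SM3 and Adafactor fit the framework when run without weight decay or weight-dependent learning rates.

Throughout, $0<\epsilon\le G$ and
$$
\Gamma=1+\frac{\Delta}{G\delta},\qquad N=\big\lceil(200G/\epsilon)^2\big\rceil,\qquad \kappa=N^{-1/2}.
$$

### 2.2 Main Tool: Relative Entropy

Logarithms are natural unless a base is shown. For random variables $S,Y$ and a reference distribution $P$, define
$$
K_P(S\mid Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(S\mid Y)\,\|\,P\big).
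$$
When $P$ is the law of $S$, this is the mutual information $I(S;Y)$. A random vector $e$ is *$c$-subgaussian* if $\mathbb E\exp\langle\lambda,e-\mathbb Ee\rangle\le\exp(c\|\lambda\|^2/2)$ for all $\lambda$. The following facts are standard.

**Lemma 1.**

(a) *For nonnegative $\varphi$, $\ \mathbb E\varphi(S,Y)\le K_P(S\mid Y)+\sup_y\log\mathbb E_{S\sim P}\,e^{\varphi(S,y)}$.*

(b) *If $e(S)$ is $c$-subgaussian under $P$, then $\mathbb E\|\mathbb E[e(S)\mid Y]-\mathbb E_Pe\|^2\le2c\,K_P(S\mid Y)$.*

(c) *If $\xi\sim\mathcal N(0,\sigma^2I)$ is independent of $(S,V,W)$, then $I(S;W+\xi\mid V)\le\mathbb E\|W\|^2/(2\sigma^2)$.*

*Proof.* The Donsker–Varadhan inequality states that $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\varphi$. Applying it conditionally on $Y$ gives (a). Applying it to $\langle\lambda,e-\mathbb E_Pe\rangle$ and optimizing $\lambda$ for each $Y$ gives (b). The left side of (c) is at most $I(S,W;W+\xi\mid V)$, which is at most $\mathbb E\,\mathrm{KL}(\mathcal N(W,\sigma^2I)\|\mathcal N(0,\sigma^2I))$. ∎

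## 3 Compressing Momentum to One Bit

### 3.1 The Optimizer

Under Assumption 3, the normalized gradient $\gamma_t=\sqrt d\,g_t/G$ lies in $[-1,1]^d$. Let $\mathrm{SR}$ round each coordinate to $\pm1$, independently and without bias. The 1-bit optimizer is
$$
x_t=x_{t-1}-\eta\tau_tv_{t-1},\qquad v_t=\mathrm{SR}\big(\beta v_{t-1}+(1-\beta)\gamma_t\big),\tag{1}
$$
where the $\tau_t$ are independent exponential variables of mean one. This is the quantized SGDM of [14], except that the weights move along the stored momentum and the steps are randomly scaled as in Zhang and Cutkosky [26].

With $q=1-\beta$, the rounding in (1) has a second description. Each stored sign is kept with probability $1-q$, and is otherwise replaced by a fresh sign of mean $\gamma_{t,i}$. For larger bitwidths we run $n$ such signs per coordinate and store only their average, which takes $n+1$ values.

> **Algorithm 1: SGDM with $b$-bit momentum**
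>
> **Parameters:** $n=\min\{2^b-1,N\}$, $\ q=\kappa^2$, $\ \sigma=\delta/(250\sqrt d)$, $\ \eta=n\kappa^3\sigma$.
>
> 1. Draw $x_0\sim\mathcal N(x_{\rm init},\sigma^2I)$. Let each $v_{0,i}$ be the average of $n$ independent uniform signs.
> 2. For $t=1,2,\dots$:
>    - Set $x_t=x_{t-1}-\eta\tau_tv_{t-1}$ and $\gamma_t=\sqrt d\,g(x_t,\zeta_t)/G$.
>    - Write each $v_{t-1,i}$ as an average of $n$ signs. Replace each sign, independently with probability $q$, by a fresh sign of mean $\gamma_{t,i}$. Store the new average $v_{t,i}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $d\ge N$, and $b\ge1$ is an integer. Let*
$$
T=\left\lceil\frac{3\,(1+250\Delta/(G\delta))}{n\kappa^5}\right\rceil
=O\!\left(\Gamma\left[\frac{G^3}{\epsilon^3}+\frac{G^5}{2^b\epsilon^5}\right]\right),
$$
*and let $J$ be uniform on $\{0,\dots,T-1\}$, independently of the run. Then the iterate $x_J$ of Algorithm 1 is $(\delta,\epsilon)$-stationary with probability at least $0.9$.*

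Thus no bitwidth imposes an accuracy floor in high dimension, and $2\log_2(G/\epsilon)+O(1)$ bits recover the full-precision rate.

### 3.2 Why the Rounding Error Does Not Accumulate

Rounding in (1) typically adds variance of order $q$ to each coordinate, while the gradient enters with weight $q$. Viewed as gradient noise, it has variance of order $G^2/q$. Averaging over the momentum horizon $1/q$ leaves an error of order $G$, whichever $q$ is chosen.

The proof in App. A uses a different property of the error: it makes the weights more random. We track a free energy, which is a multiple of the expected loss minus the joint entropy of the weights and the signs. The rounding variance does not appear in its increments. Up to a term of order $q^2$ per sign, the free energy falls whenever the signs can be predicted from the weights. Entropy grows only logarithmically in time, so on most iterations the signs are nearly unpredictable.

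The signs also track the recent gradients. Their unpredictability therefore forces an average of nearby gradients to be small, and this average certifies stationarity.

## 4 Compressing Momentum below One Bit

Optimizer states contain outliers in practice [14], so it is desirable to remove Assumption 3. A Gaussian projection does this and also allows fewer bits than parameters. Algorithm 2 runs the online-to-nonconvex conversion of [7] inside a random subspace, with a rounded state.

> **Algorithm 2: Quantized momentum in a random subspace**
>
> **Parameters:** $k=\min\{d,\lfloor m/\log_2(11/\kappa)\rfloor\}$, $\ p=k/d$, $\ \sigma=\delta/(5\sqrt d)$, $\ r=\kappa\sigma\sqrt k$, $\ \eta=\kappa r/(2G\sqrt p)$.
>
> Let $\Pi$ be the projection onto the ball of radius $r$ in $\mathbb R^k$. Let $Q$ be coordinatewise stochastic rounding to $(\kappa r/\sqrt k)\mathbb Z^k$. Starting from $x=x_{\rm init}$, repeat the following epoch.
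>
> 1. Draw $A\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/d)$ entries, and draw $J$ uniformly from $\{1,\dots,N\}$. Set $v_1=0$.
> 2. For $t=1,\dots,J-1$, draw $\tau_t\sim\mathrm{Unif}[0,1]$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$, and set
> $$y_t=x+\tau_tA^\top v_t+\xi_t,\qquad v_{t+1}=Q\big(\Pi(v_t-\eta A\,g(y_t,\zeta_t))\big).$$
> 3. Replace $x$ by $x+A^\top v_J$.

The weights pass through $x,y_1,\dots,y_{J-1},x+A^\top v_J$. The variables $A,J,\tau_t,\xi_t$ are part of $\mathcal R$. Each difference of consecutive weights is therefore computable from the stored $v_t$, the current gradient and $\mathcal R$. No copy of $x$ is kept.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $d\ge N$, and $m=bd\ge\log_2(11/\kappa)$. Then Algorithm 2 is an $m$-bit optimizer. Running it for $\lceil5\Gamma/(\kappa^2p)\rceil$ epochs takes*
$$
O\!\left(\Gamma\,\frac{G^4}{\epsilon^4}\left[1+\frac{\log(2G/\epsilon)}{b}\right]\right)
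$$
*iterations. The starting point of a uniformly random epoch is $(\delta,\epsilon)$-stationary with probability at least $0.9$.*

The difficulty is that the queries depend on $A$. The gradients could align with its kernel, and stationarity in the subspace would then say nothing about the full space. The perturbations $\xi_t$ prevent this. Each query reveals only $O(\kappa^2k)$ nats about $A$, while hiding a gradient of norm $\epsilon$ takes about $(\epsilon/G)^2k$ nats. App. B gives the proof.

## 5 Sublinear States Are Not Enough

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le G/200$, $\Delta\ge2G\delta$, $T\ge1$, $R>0$, and*
$$
d\ \ge\ (m+1)\,(1+R/\delta)^3\,(2T)^{CT}.
$$
*For every $m$-bit optimizer there is a problem with exact gradients, satisfying Assumptions 1–3, on which the following event has probability at most $0.05$: the first $T$ updates have norm at most $R$, and one of $x_0,\dots,x_T$ is $(\delta,\epsilon)$-stationary.*

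For fixed $R/\delta$, the number of iterations must thus be $\Omega(\log z/\log\log z)$, where $z=d/(m+1)$. This covers factorized second moments without a first moment, as well as sparse or low-rank momentum of vanishing relative size.

The proof in App. C embeds a hard function along random directions. In those directions, an optimizer with a small state can essentially move only along its current gradient. The function is built so that such moves never accumulate any progress, although a straight descent direction is always available.

Call a memory budget $m(d)$ *sufficient* if there are $T$ and $R$, independent of $d$, with the following property. For all large $d$, some $m(d)$-bit optimizer achieves the event in Theorem 3 with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2.

**Corollary 1.** *Fix $G,\delta$, $\epsilon\le G/200$ and $\Delta\ge2G\delta$. A budget $m(d)$ is sufficient if and only if $\liminf_{d\to\infty}m(d)/d>0$.*

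*Proof.* If the lower limit is zero, Theorem 3 applies for infinitely many $d$, whatever $T$ and $R$ are. If it is positive, Theorem 2 gives a dimension-free $T$. The updates of Algorithm 2 have second moment $O(\delta^2)$, because $\|v_t\|\le2r$ and $\mathbb E\|A\|^2\le5$ (App. B). By Markov's inequality, they all have norm $O(\delta\sqrt T)$ with probability at least $0.9$. ∎

## 6 Related Work

**Low-precision optimizers.** Dettmers et al. [8] and Li et al. [14] developed 8-bit and 4-bit states, and later work refines the rounding rules [15]. Nonconvex guarantees for compressed states have focused on smooth losses. Examples are [17] and the floating-point analysis of [22], in which the mantissa length grows logarithmically with the iteration count. Random subspaces are used to save memory in [9] and analyzed for smooth losses in [18]. To our knowledge, no earlier dimension-free guarantee for general Lipschitz losses uses a number of bits per parameter that is independent of the accuracy.

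**Nonsmooth nonconvex optimization.** Zhang et al. [25] gave the first dimension-free bound. Cutkosky et al. [7] obtained the optimal stochastic rate; see also [12] on oracle complexity. Momentum and Adam variants were analyzed in [1, 26], and updates with stochastic signs in [24]. Our algorithms are closest to [7] and [26], from which we take the identities that express a change in loss as an expected inner product. Hidden descent directions appear in the lower bounds of [11, 13], and random embeddings in [6]. Those bounds do not limit memory. The memory lower bounds of [16, 23] count the weights as well and concern convex minimization.

**Entropy methods.** Dynamics with velocities in $\{\pm1\}^d$ are familiar from the zig-zag sampler [4]. Deducing averaged stationarity from free energy dissipation follows the approach of [3] for Langevin Monte Carlo. Lemma 1 is used in the same spirit in adaptive data analysis [20] and in the analysis of noisy iterative algorithms [19]. Adding noise to hide a sketch from adaptive inputs is an idea from robust streaming [10].

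## 7 Conclusions and Limitations

In the framework of Sec. 2.1 with bounded updates, dimension-free optimization of Lipschitz losses requires $\Theta(1)$ bits of state per parameter. When the gradients have no outliers, ordinary stochastic rounding to one bit achieves it.

**Limitations.** We do not know whether a constant number of bits permits the rate $\epsilon^{-3}$. As $b\to0$, the upper bound grows like $1/b$, while the lower bound is only nearly logarithmic in $1/b$. The lower bound does not cover optimizers that read the weights. The upper bounds assume exact weights and use large constants, and Algorithm 2 needs reusable randomness and dense matrix products. They do not analyze quantized second moments or round-to-nearest, so they do not establish convergence of the 4-bit AdamW of [14].

## A Proof of Theorem 1

For the analysis, keep all the signs $s_t\in\{\pm1\}^{d\times n}$, so that $v_{t,i}=\frac1n\sum_ls_{t,il}$. This does not change the law of the process $(x_t,v_t)$. Let $\pi$ be uniform on $\{\pm1\}^{d\times n}$. Write $H$ for Shannon entropy and $h$ for differential entropy. Define
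$$
D_t=K_\pi(s_t\mid x_t),\qquad E_t=K_\pi(s_t\mid x_{t+1}).
$$
Note that $K_\pi(s\mid Y)=nd\log2-H(s\mid Y)$ and $D_0=0$.

Every $x_t$ has a density. This follows by induction, because $v_{t-1}$ takes finitely many values and $\tau_t$ is independent of the past. In particular, $f$ is almost surely differentiable at $x_t$ and the oracle is unbiased there.

**Lemma 2 (weight update).** *For $t\ge1$,*
$$
h(x_t)-E_{t-1}\ge h(x_{t-1})-D_{t-1},\qquad
\mathbb Ef(x_t)-\mathbb Ef(x_{t-1})=-\frac{\eta G}{\sqrt d}\,\mathbb E\langle\gamma_t,v_{t-1}\rangle .
$$

*Proof.* Put $s=s_{t-1}$. Given $(s,\tau_t)$, the update is a translation, so
$$
h(x_t\mid s)\ge h(x_t\mid s,\tau_t)=h(x_{t-1}\mid s).
$$
Apply the identity $h(x)+H(s\mid x)=H(s)+h(x\mid s)$ to both $x_t$ and $x_{t-1}$ to get the first claim. All entropies are finite: they are bounded above through second moments, and below by induction.

For a Lipschitz function $\varphi$ and $\tau\sim\mathrm{Exp}(1)$, integration by parts gives $\mathbb E\varphi(\tau)-\varphi(0)=\mathbb E\varphi'(\tau)$. Apply this to $\varphi(\tau)=f(x_{t-1}-\eta\tau v_{t-1})$ and use unbiasedness. ∎

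**Lemma 3 (state update).** *For $t\ge1$,*
$$
D_t\le(1-q)E_{t-1}+qn\,\mathbb E\langle\gamma_t,v_{t-1}\rangle+2q^2nd .
$$

*Proof.* Condition on $(x_t,\gamma_t)$. Given $x_t$, the gradient is independent of $s_{t-1}$. Hence the conditional law of $s_{t-1}$ is $\rho=\mathrm{law}(s_{t-1}\mid x_t)$.

Let $M$ be the Markov kernel that updates the signs, and put $q'=q/(1-q)\le1/2$. Let $\nu$ be the product distribution in which sign $(i,l)$ has mean $-q'\gamma_{t,i}$. After the update this sign has mean zero, so $\nu M=\pi$.

Let $S$ be the random set of signs that are kept. The new state is a randomized function of $S$ and the old signs in $S$. By data processing,
$$
\mathrm{KL}(\rho M\|\pi)\le\mathbb E_S\,\mathrm{KL}(\rho_S\|\nu_S),
$$
where the subscript denotes the marginal on $S$.

Order the signs and expand $\mathrm{KL}(\rho_S\|\nu_S)$ by the chain rule. Since $\nu$ is a product, convexity shows that the term of a given sign can only increase when we condition on all earlier signs instead of those in $S$. Each sign belongs to $S$ with probability $1-q$. Therefore
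$$
\mathrm{KL}(\rho M\|\pi)\le(1-q)\,\mathrm{KL}(\rho\|\nu).
$$
Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we also have
$$
\mathrm{KL}(\rho\|\nu)=\mathrm{KL}(\rho\|\pi)-\mathbb E_\rho\sum_{i,l}\log(1-q'\gamma_{t,i}s_{il})
\le\mathrm{KL}(\rho\|\pi)+q'n\langle\gamma_t,\mathbb E_\rho v\rangle+q'^2nd .
$$
Take expectations, and use $D_t\le K_\pi(s_t\mid x_t,\gamma_t)$ and $(1-q)q'^2\le2q^2$. ∎

**Lemma 4 (free energy).** *For every $0\le j\le N$, $\ \frac1T\sum_{t=0}^{T-1}E_{t+j}\le6\kappa^2nd$.*

*Proof.* Put $\lambda=qn\sqrt d/(\eta G)=\sqrt d/(\kappa\sigma G)$ and define
$$
\Phi_t=\lambda\,\mathbb Ef(x_t)-h(x_t)+D_t .
$$
When Lemmas 2 and 3 are combined, the inner products cancel and
$$
\Phi_t\le\Phi_{t-1}-qE_{t-1}+2q^2nd.\tag{2}
$$
Let $\Lambda=1+\Delta/(G\sigma\sqrt d)$, so that $T\ge3\Lambda/(n\kappa^5)\ge N$. We have $\mathbb Ef(x_0)-\inf f\le\Lambda G\sigma\sqrt d$. Since $\|v_t\|\le\sqrt d$, Minkowski's inequality gives
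$$
(\mathbb E\|x_{2T}-x_{\rm init}\|^2)^{1/2}\le(\sigma+3\eta T)\sqrt d .
$$
Gaussians maximize entropy for a given second moment, and $\log(1+z)\le\sqrt z$. Hence
$$
h(x_{2T})-h(x_0)\le d\log(1+3\eta T/\sigma)\le d\sqrt{3n\kappa^3T}.
$$
Sum (2) over $t=1,\dots,2T$ and use $D_{2T}\ge0=D_0$:
$$
\sum_{t=0}^{2T-1}E_t\le\frac{\Lambda d}{\kappa^3}+\frac{d\sqrt{3n\kappa^3T}}{\kappa^2}+4\kappa^2ndT
\le\Big(\frac13+1+4\Big)\kappa^2ndT .
$$
The claim follows because $E_t\ge0$ and $j\le T$. ∎

**Proof of Theorem 1.**

*Step 1: the path after time $J$ is short.* Under $\pi$, the variables $\sqrt n\,v_i$ are independent, centered and 1-subgaussian. Hence $\mathbb E_\pi\exp(n\|v\|^2/4)\le2^{d/2}$. Lemmas 1(a) and 4, together with $n\kappa^2\le1$, give
$$
\mathbb E\|v_{J+j}\|^2\le\frac4n\Big(6\kappa^2nd+\frac d2\Big)\le\frac{26d}n\qquad(0\le j\le N).
$$
Let $L=\sum_{j=0}^N\|x_{J+j+1}-x_{J+j}\|$. Since $\tau_{t+1}$ is independent of $v_t$ and has second moment 2,
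$$
\mathbb EL^2\le(N+1)^2\eta^2\,\frac{52d}n\le60\,n\kappa^2\sigma^2d\le60\,\sigma^2d.\tag{3}
$$
Draw an independent $\xi\sim\mathcal N(0,\sigma^2I)$, used only in the proof, and set
$$
Z=x_J+\xi,\qquad B=\mathbf 1\{L\le\delta/3,\ \|\xi\|\le\delta/3\},\qquad Y=(J,Z,B).
$$
Markov's inequality gives $\Pr(B=0)\le9\cdot61/250^2<0.01$.

*Step 2: the momentum cannot be predicted from $Y$.* Fix $0\le j\le N$. Conditioning on the bit $B$ lowers entropy by at most $\log 2$. Conditioning further on $x_{J+j+1}$ gives
$$
K_\pi(s_{J+j}\mid Y)\le K_\pi(s_{J+j}\mid J,x_{J+j+1})+I(s_{J+j};Z\mid J,x_{J+j+1})+\log2 .
$$
The first term is at most $6\kappa^2nd$ by Lemma 4. The second is at most $30\kappa^2nd$, by (3) and Lemma 1(c) with $W=x_J-x_{J+j+1}$. The third is at most $\kappa^2nd$, because $d\ge N$. Under $\pi$, the vector $v$ is centered and $(1/n)$-subgaussian. Lemma 1(b) yields
$$
\mathbb E\big\|\mathbb E[v_{J+j}\mid Y]\big\|^2\le74\kappa^2d\le(9\kappa)^2d.\tag{4}
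$$

*Step 3: an average of gradients is small.* Write
$$
v_t=\beta v_{t-1}+q\frac{\sqrt d}G\nabla f(x_t)+qa_t+r_t,
$$
where $a_t=\gamma_t-\sqrt d\,\nabla f(x_t)/G$ and $r_t=v_t-\beta v_{t-1}-q\gamma_t$. Both are martingale differences, and $\mathbb E\|a_t\|^2\le d$. Each sign changes with probability at most $q$. Hence, given the past and $\gamma_t$, the coordinates of $r_t$ are independent with variance at most $4q/n$.

Unrolling $N=1/q$ steps gives
$$
v_{J+N}=\beta^Nv_J+(1-\beta^N)\frac{\sqrt d}G\,\bar g+\bar a+\bar r.\tag{5}
$$
Here $\bar g$ is a convex combination of $\nabla f(x_{J+1}),\dots,\nabla f(x_{J+N})$, and
$$
\bar a=q\sum_{j=1}^N\beta^{N-j}a_{J+j},\qquad \bar r=\sum_{j=1}^N\beta^{N-j}r_{J+j}.
$$
By orthogonality, $\mathbb E\|\bar a\|^2\le\kappa^2d$ and $\mathbb E[\bar r\bar r^\top\mid J,Z]\preceq(4/n)I$.

Fix $(J,Z)$ and a value $i\in\{0,1\}$ of $B$. Jensen's inequality in the direction of $\mathbb E[\bar r\mid J,Z,B=i]$ gives
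$$
\Pr(B=i\mid J,Z)\,\big\|\mathbb E[\bar r\mid J,Z,B=i]\big\|^2\le4/n .
$$
Consequently $\mathbb E\|\mathbb E[\bar r\mid Y]\|^2\le8/n\le(3\kappa)^2d$.

Take conditional expectations in (5), and use (4) and $\beta^N\le1/e$:
$$
\big(\mathbb E\|\mathbb E[\bar g\mid Y]\|^2\big)^{1/2}\le\frac{9+9/e+1+3}{1-1/e}\,\kappa G\le30\kappa G\le0.15\,\epsilon .
$$

*Step 4: this average is a Goldstein subgradient.* When $B=1$, the vector $\bar g$ lies in $\partial_{2\delta/3}f(Z)$. This set is closed, convex and determined by $Y$. Therefore, almost surely on $\{B=1\}$,
$$
\mathbb E[\bar g\mid Y]\in\partial_{2\delta/3}f(Z)\subseteq\partial_\delta f(x_J).
$$
So $x_J$ fails to be $(\delta,\epsilon)$-stationary with probability at most $0.01+0.15^2<0.1$. ∎

## B Proof of Theorem 2

We use two standard Gaussian facts. An $\ell$-Lipschitz function of a standard Gaussian vector is $\ell^2$-subgaussian [5], and $\mathbb E\|A\|\le1+\sqrt{k/d}\le2$. They imply
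$$
\mathbb E\|A\|^2\le5,\qquad\Pr(\|A\|>3)\le e^{-d/2},\qquad\Pr(\|\xi_t\|>2\sigma\sqrt d)\le e^{-d/2}.\tag{6}
$$
The rounding $Q$ is unbiased, moves a point by at most $\kappa r$, and has total variance at most $\kappa^2r^2/4$. In particular $\|v_t\|\le2r$.

Fix the starting point $x$ of an epoch. For the analysis, continue the inner loop through $t=N$, so that it is independent of $J$. Write $g_t=g(y_t,\zeta_t)$ and define
$$
\mu=\frac1N\sum_{t=1}^N\mathbb E\nabla f(y_t).
$$
The expectation includes $A$, so $\mu$ is deterministic. Let $\hat\mu=\mu/\|\mu\|$, or any unit vector if $\mu=0$, and let $\psi=A\hat\mu/\|A\hat\mu\|$.

**Lemma 5 (the projection preserves the gradients).** *For every $t\le N$, $\ \mathbb E\|Ag_t\|^2\le4pG^2$. Moreover,*
$$
\frac1N\sum_{t=1}^N\mathbb E\langle Ag_t,\psi\rangle\ge\sqrt p\,\Big(\frac34\|\mu\|-5\kappa G\Big).
$$

*Proof.* By Lemma 1(c) and (6),
$$
I(A;y_t)\le\frac{\mathbb E\|A^\top v_t\|^2}{2\sigma^2}\le\frac{10r^2}{\sigma^2}=10\kappa^2k.\tag{7}
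$$
Let $\Sigma(y)=\mathbb E[g(y,\zeta)g(y,\zeta)^\top]$. Its eigenvalues $\lambda_i$ sum to at most $G^2$. For fixed $y$,
$$
\mathbb E_A\exp\Big(\frac d{4G^2}\operatorname{tr}(A\Sigma(y)A^\top)\Big)=\prod_i\Big(1-\frac{\lambda_i}{2G^2}\Big)^{-k/2}\le e^{k/2}.
$$
Since $\zeta_t$ is independent of $(A,y_t)$, Lemma 1(a) and (7) give
$$
\mathbb E\|Ag_t\|^2=\mathbb E\operatorname{tr}(A\Sigma(y_t)A^\top)\le\frac{4G^2}d\Big(10\kappa^2k+\frac k2\Big)\le4pG^2 .
$$

For the second claim, let $e=A^\top\psi$. Then $e=\chi\hat\mu+e_\perp$, where $\chi=\|A\hat\mu\|$ and $e_\perp\sim\mathcal N(0,(I-\hat\mu\hat\mu^\top)/d)$ are independent. Hence $e$ is $(1/d)$-subgaussian with mean $(\mathbb E\chi)\hat\mu$. Also
$$
\mathbb E\chi\ge\mathbb E\|A\hat\mu\|_1/\sqrt k=\sqrt{2p/\pi}\ge\tfrac34\sqrt p .
$$
By Lemma 1(b) and (7),
$$
\mathbb E\langle Ag_t,\psi\rangle=\mathbb E\big\langle\nabla f(y_t),\mathbb E[e\mid y_t]\big\rangle
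\ge(\mathbb E\chi)\langle\mathbb E\nabla f(y_t),\hat\mu\rangle-G\sqrt{20\kappa^2p}.
$$
Average over $t$. ∎

Let $F(z)=\mathbb Ef(z+\xi)$ with $\xi\sim\mathcal N(0,\sigma^2I)$, and let $\mathcal S(x)=\operatorname{dist}(0,\partial_\delta f(x))$.

**Lemma 6 (progress in one epoch).**
$$
\mathbb EF(x+A^\top v_J)-F(x)\le-r\sqrt p\,\Big(\frac34\mathcal S(x)-10\kappa G\Big).
$$

*Proof.* We have $\nabla F(z)=\mathbb E\nabla f(z+\xi)$, and $\tau_t$ is uniform. The fundamental theorem of calculus therefore gives
$$
\mathbb EF(x+A^\top v_J)-F(x)=\frac1N\sum_{t=1}^N\mathbb E\langle Ag_t,v_t\rangle .
$$
The point $v^*=-r\psi$ lies in the ball of radius $r$ and depends only on $A$. Projection is nonexpansive and rounding is conditionally unbiased, so Lemma 5 yields
$$
\mathbb E\|v_{t+1}-v^*\|^2\le\mathbb E\|v_t-v^*\|^2-2\eta\,\mathbb E\langle Ag_t,v_t-v^*\rangle+4\eta^2pG^2+\kappa^2r^2/4 .
$$
Summing over $t$ gives
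$$
\frac1N\sum_{t=1}^N\mathbb E\langle Ag_t,v_t-v^*\rangle\le\frac{5\kappa^2r^2}{8\eta}+2\eta pG^2\le3\kappa rG\sqrt p .
$$
By the second part of Lemma 5, the expected change in $F$ is at most $-r\sqrt p\,(\frac34\|\mu\|-8\kappa G)$.

By (6), $\Pr(\|y_t-x\|>\delta)\le2e^{-d/2}\le\kappa$. The mean of $\nabla f(y_t)$ conditional on $\|y_t-x\|\le\delta$ lies in $\partial_\delta f(x)$, and it differs from the unconditional mean by at most $2\kappa G$. Hence $\|\mu\|\ge\mathcal S(x)-2\kappa G$, which proves the lemma. ∎

**Proof of Theorem 2.** After rescaling, the state is an integer point of norm at most $2\sqrt k/\kappa$. The unit cubes centered at these points are disjoint and lie in a ball of radius $(2/\kappa+1/2)\sqrt k$. That ball has volume at most
$$
\big(\sqrt{2\pi e}\,(2/\kappa+1/2)\big)^k\le(11/\kappa)^k\le2^m ,
$$
so the state fits in $m$ bits.

Let $K=\lceil5\Gamma/(\kappa^2p)\rceil$, and let $\hat x$ be the starting point of a uniformly random epoch. We have $F(x_{\rm init})-\inf F\le\Gamma G\delta$ and $r\sqrt p=\kappa\delta p/5$. Summing Lemma 6 over the epochs gives
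$$
\mathbb E\,\mathcal S(\hat x)\le\frac43\Big(10\kappa G+\frac{5\Gamma G}{K\kappa p}\Big)\le15\kappa G<0.1\,\epsilon .
$$
Markov's inequality gives the stated probability. The number of iterations is at most $KN$, and $1/p\le1+2b^{-1}\log_2(11/\kappa)$. ∎

## C Proof of Theorem 3

By translating and rescaling the weights and the loss, we may take $x_{\rm init}=0$, $G=32$ and $\delta=1/50$. Then $\Delta\ge1$ and $\epsilon<1/6$. Enlarging $R$ to 1 if necessary, it suffices to treat $R\ge1$ under the hypothesis $d\ge(m+1)R^3(2T)^{CT}$. Set
$$
\alpha=\frac1{100T},\qquad K=1+\lceil100T\log(200T)\rceil,\qquad w=4^{-K},\qquad\rho=\frac w{600T}.
$$

### C.1 The Hard Function

Take a rooted tree of depth $T$. The children of each internal node are indexed by the integers $j$ with $|j|\le\lceil TR/w\rceil+2$. Independently for every node $a$, draw:

- a *threshold* $\theta_a=4^{i_a}w$, where $\Pr(i_a=i)=\alpha(1-\alpha)^i$ for $i\ge0$;
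- a *shift* $\phi_a$, uniform on $[0,1]$.

The $j$-th child $c$ of $a$ has *center* $z_c=(j+\phi_a)w$. Its *cell* is the interval of length $w$ centered at $z_c$. Let $z_a^-$ be the center of the parent of $a$. For the root, put $z_a=z_a^-=0$. Let $p(a)\in\{0,1\}$ be the parity of the depth of $a$.

We work in $\mathbb R^M$, with one coordinate for each node and three further coordinates named $0$, $1$ and $*$. Write $e_l$ for the standard basis vectors. Let $P_a$ be the open set of all $y$ that satisfy:

- **(P1)** $|y_*|<\rho$, and $|y_c|<\rho$ for every node $c$ other than $a$ and its ancestors;
- **(P2)** $|y_a|<\theta_a$, and $|y_c|>2\theta_c$ for every strict ancestor $c$ of $a$;
- **(P3)** $|y_{1-p(a)}-z_a|<w/2-2\rho$, and $|y_{p(a)}-z_a^--y_a|<w$.

Define
$$
\gamma_a=e_{p(a)}+e_a,\qquad\ell_a(y)=\langle\gamma_a,y\rangle-z_a^-,\qquad\omega=e_0+e_1+e_* .
$$
Then $\langle\gamma_a,\omega\rangle=1$, and (P3) gives
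$$
|\ell_a(y)|\le w+2|y_a|\qquad(y\in P_a).\tag{8}
$$

**Lemma 7 (extension).** *There is a function $h:\mathbb R^M\to\mathbb R$ that is 32-Lipschitz for $\|\cdot\|_\infty$, equals $\ell_a$ on every $P_a$, and satisfies $h(y+t\omega)=h(y)+t$ for all $y$ and $t$.*

*Proof.* Let $y\in P_a$, $y'\in P_c$ and $D=\|y-y'\|_\infty$. We first show that, for $a\ne c$,
$$
D\ge4\rho\qquad\text{and}\qquad|\ell_a(y)-\ell_c(y')|\le7D.\tag{9}
$$
If $a$ is a strict ancestor of $c$, then (P2) gives $|y_a|<\theta_a\le D$. Otherwise (P1) gives $|y'_a|<\rho$. In both cases $|y_a|\le D+\rho$, and by symmetry $|y'_c|\le D+\rho$.

Suppose that $a$ and $c$ are siblings. Their centers differ by at least $w$, so (P3) gives $D\ge4\rho$. They have the same parity and the same parent, so
$$
|\ell_a(y)-\ell_c(y')|\le D+|y_a|+|y'_c|\le4D .
$$
If they are not siblings, some node $o$ is a strict ancestor of exactly one of them. Conditions (P1) and (P2) then give $D\ge\theta_o\ge w\ge4\rho$. By (8), both $|\ell_a(y)|$ and $|\ell_c(y')|$ are at most $3.5D$. This proves (9).

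Next let $t\in\mathbb R$ and $D'=\|y-y'-t\omega\|_\infty$. We claim that
$$
|\ell_a(y)-\ell_c(y')-t|\le32D'.\tag{10}
$$
If $a=c$, the left side equals $|\langle\gamma_a,y-y'-t\omega\rangle|\le2D'$. If $a\ne c$, coordinate $*$ gives $|t|\le D'+2\rho\le D'+D/2$. Together with $D\le D'+|t|$, this yields $D\le4D'$ and $|t|\le3D'$. Now (10) follows from (9).

Define the McShane extension
$$
h(y)=\inf\big\{\ell_c(y')+t+32\|y-y'-t\omega\|_\infty:\ c\text{ a node},\ y'\in P_c,\ t\in\mathbb R\big\}.
$$
By (10), $h=\ell_a$ on $P_a$. The origin lies in the set of the root, so $h(0)=0$. Hence $h$ is finite everywhere and 32-Lipschitz. Shifting $t$ in the infimum gives the last property. ∎

Let $U\in\mathbb R^{d\times M}$ have independent uniform entries $\pm1/\sqrt d$ and columns $U_l$. The loss is
$$
f(x)=\max\{h(U^\top x),-1\}.
$$
The oracle returns $\nabla f(x)$ where it exists and zero elsewhere. Changing one coordinate of $x$ by $t$ changes $f$ by at most $32|t|/\sqrt d$. So Assumptions 1–3 hold for every outcome of the random choices.

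### C.2 A Small State Follows the Current Gradient

Fix the randomness $\mathcal R$, so that the optimizer is deterministic. Let $u(t,s,a)$ be its update at time $t$, in state $s$, on receiving the gradient $U\gamma_a$.

**Lemma 8.** *With probability at least $0.98$ over $U$, both statements below hold.*

(a) $\|U^\top U\omega-\omega\|_\infty\le1/64$.

(b) *For all $t<T$, states $s$ and nodes $a$, if $u=u(t,s,a)$ has norm at most $R$, then*
$$
|\langle U_{p(a)}-U_a,u\rangle|\le\frac\rho{2T}
\qquad\text{and}\qquad
|\langle U_l,u\rangle|\le\frac\rho{2T}\quad\text{for all }l\notin\{p(a),a\}.
$$

*Proof.* The columns have unit norm. By Hoeffding's inequality, all their pairwise inner products are at most $1/200$ in absolute value, except with probability at most $2M^2e^{-d/80000}$. This gives (a).

For (b), fix $(t,s,a)$ and condition on $U\gamma_a=U_{p(a)}+U_a$. This fixes $u$. The vector $U_{p(a)}-U_a$ still has independent symmetric entries of size at most $2/\sqrt d$, and so does each of the other columns. By Hoeffding's inequality and a union bound, (b) fails with probability at most
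$$
2T\,2^mM^2\exp\Big(-\frac{d\rho^2}{32T^2R^2}\Big).
$$
We have $1/\rho\le(2T)^{O(T)}$ and $\log M=O(T\log(TR/w))\le R\,(2T)^{O(T)}$. For a large enough absolute constant $C$, both failure probabilities are at most $0.01$. ∎

### C.3 The Iterates Stay in the Sets $P_a$

Define an *ideal run*, which keeps a current node $a$, initially the root. At each step it gives the optimizer the gradient $U\gamma_a$. It stops if the update has norm greater than $R$. Otherwise it applies the update, computes $y=U^\top x$, and proceeds as follows.

- If $|y_a|<\theta_a$, it stays at $a$.
- If $\theta_a\le|y_a|\le3\theta_a$, it *fails*.
- If $|y_a|>3\theta_a$, it moves to the child whose cell contains $y_{p(a)}$. It *fails* if $y_{p(a)}$ is within $3\rho$ of the boundary of that cell.

The required child exists because $|y_{p(a)}|\le TR$. The run also *fails* if it visits a node with $\theta_a>1/16$.

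**Lemma 9.** *For every fixed $U$, the ideal run fails within $T$ steps with probability at most $0.03$.*

*Proof.* We bound each kind of failure in the run that ignores the last rule.

The threshold $\theta_a$ is not used before the run enters $a$. While the run stays at $a$, its history reveals only a lower bound on $i_a$. The geometric law is memoryless, so every value of $i_a$ has conditional probability at most $\alpha$. The next $y_a$ is determined by the history, and $|y_a|$ lies in $[4^iw,3\cdot4^iw]$ for at most one $i$. The first kind of failure therefore has probability at most $T\alpha=0.01$.

The position at which the run leaves $a$ is independent of $\phi_a$. The second kind of failure therefore has probability at most $T\cdot6\rho/w=0.01$.

The run visits at most $T+1$ nodes, and each threshold is fresh on entry. The third kind of failure has probability at most $(T+1)(1-\alpha)^{K-1}\le0.01$. ∎

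**Lemma 10.** *Suppose that the conclusion of Lemma 8(b) holds. During the first $T$ steps, as long as the ideal run has neither failed nor stopped, $U^\top x$ lies in $P_a$ for the current node $a$.*

*Proof.* While the current node is $a$, call the coordinates $p(a)$ and $a$ *active*. By Lemma 8(b), the total movement of any coordinate during the steps in which it is inactive is at most $\rho/2$.

The coordinates in (P1) have never been active, so (P1) holds.

On entry to $a$ we have $|y_a|\le\rho/2<\theta_a$, and the rule for staying preserves $|y_a|<\theta_a$. A strict ancestor $c$ was left with $|y_c|>3\theta_c$ and has been inactive since. This proves (P2).

On entry to $a$, the coordinate $1-p(a)$ is within $w/2-3\rho$ of $z_a$. It is inactive during every update made at $a$, including the one that leaves $a$. So it stays at distance less than $w/2-2\rho$ from $z_a$, which is the first part of (P3).

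Applied to the parent, the same statement shows that $|y_{p(a)}-z_a^-|<w/2-2\rho$ on entry to $a$. At the root this is immediate. On entry we also have $|y_a|\le\rho/2$. By Lemma 8(b), the difference $y_{p(a)}-y_a$ changes by at most $\rho/2$ while the run is at $a$. This proves the second part of (P3). ∎

**Proof of Theorem 3.** With probability at least $0.95$, the conclusions of Lemma 8 hold and the ideal run does not fail. Assume that this is the case.

Let $x$ be an iterate of the ideal run, with current node $a$. By Lemma 10 and (8),
$$
|h(U^\top x)|\le w+2\theta_a\le3/16 .
$$
Since $P_a$ is open, $f$ equals $\ell_a(U^\top\cdot)$ near $x$, and so $\nabla f(x)=U\gamma_a$. By induction, the real run coincides with the ideal run until time $T$ or until an update has norm greater than $R$.

The columns of $U$ have unit norm. On the ball of radius $1/40$ around $x$ we therefore have $h(U^\top\cdot)\ge-3/16-32/40>-1$, so $f=h(U^\top\cdot)$ there. For every $x'$ and $t>0$, Lemmas 7 and 8(a) give
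$$
h\big(U^\top(x'+tU\omega)\big)\ge h(U^\top x')+t-\frac{32t}{64}=h(U^\top x')+\frac t2 .
$$
Thus every gradient in the open ball has inner product at least $1/2$ with $U\omega$, and so does every element of $\partial_{1/50}f(x)$. Since $\|U\omega\|\le3$,
$$
\operatorname{dist}(0,\partial_\delta f(x))\ge1/6>\epsilon .
$$

For every value of $\mathcal R$, the event in the theorem therefore has probability at most $0.05$ over $(U,\theta,\phi)$. Averaging over $\mathcal R$ and applying Fubini's theorem gives one fixed choice of $(U,\theta,\phi)$ for which it has probability at most $0.05$ over $\mathcal R$. ∎
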